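# Finding Any Local Maximum of a Gaussian Mixture Likelihood Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Expectation Maximization (EM) algorithm is commonly described as a way to compute a local maximum of a likelihood. Its finite-time guarantees promise less: an $\epsilon$-approximate stationary point, at a cost polynomial in $1/\epsilon$. We prove that, under standard complexity assumptions, no algorithm closes this gap, already for two Gaussian components with a pooled unknown covariance. First, when the weights are equal, or estimated with any fixed symmetric Dirichlet penalty, approximating *any* local maximum to inverse-polynomial accuracy is NP-hard under randomized reductions. The hardness survives every inverse-polynomially small perturbation of the data. Hence, unlike $k$-means, the problem has no smoothed polynomial-time algorithm unless $\mathsf{NP}\subseteq\mathsf{BPP}$. Second, with or without a penalty, computing an $\epsilon$-approximate stationary point as good as a given initial point is CLS-hard when $\epsilon$ is written in binary. The factor $1/\epsilon$ in the known bounds therefore cannot be replaced by a power of $\log(1/\epsilon)$, unless $\mathsf{CLS}=\mathsf{FP}$.

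## 1 Introduction

Given observations $y_1,\dots,y_n$ and a latent variable model with density $p(y;\theta)$, the EM algorithm (Dempster et al., 1977) decreases the objective

$$F(\theta)=-\frac1n\sum_{i=1}^n\log p(y_i;\theta)+\mathsf R(\theta),\tag{1}$$

where $\mathsf R$ is a penalty. In exponential families, the E-step computes an expected sufficient statistic $\bar s(\theta)$, and the M-step maps a statistic $s$ to a parameter $\mathsf T(s)$. The fixed points of EM are the roots of the mean field $h(s)=\bar s\circ\mathsf T(s)-s$.

Complexity results for EM count the conditional expectations needed to reach $\|h(s)\|^2\le\epsilon$. Karimi et al. (2019) obtained $n+n^{2/3}\mathcal O(\epsilon^{-1})$. With SPIDER-EM, Fort, Moulines and Wai (2020) obtained $n+\sqrt n\,\mathcal O(\epsilon^{-1})$, and a linear rate under a Polyak–Łojasiewicz inequality. Kunstner et al. (2021) gave an $\mathcal O(\epsilon^{-1})$ iteration bound for batch EM in Kullback–Leibler divergence. The $\sqrt n/\epsilon$ rate is optimal for black-box finite sums (Peng et al., 2026), but such lower bounds do not constrain an algorithm that reads the data of an explicit model.

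These guarantees leave two questions open. A stationary point need not be a local maximum of the likelihood (Wu, 1983), so can a local maximum be computed efficiently? And can the linear convergence seen in experiments be guaranteed with polynomial constants? Our contributions are:

- We prove that approximating any local maximum of a two-component Gaussian mixture likelihood is NP-hard, for equal or penalized weights (Theorem 1). So is deciding whether EM has any fixed point with distinct means.
- We prove that this hardness holds on whole neighborhoods of data sets, and hence in the smoothed model of Spielman and Teng (2004) (Corollary 2). In that model, $k$-means reaches a local optimum in polynomial time (Arthur et al., 2011).
- We prove that high-accuracy stationarity is CLS-hard (Theorem 3). This covers the unpenalized mixture with unknown weights, means and pooled covariance. It also covers a mixture that satisfies all the assumptions of the SPIDER-EM theorem.

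The closest earlier result is due to Tosh and Dasgupta (2018), who showed that the *global* maximum of a Gaussian mixture likelihood is NP-hard to compute. Jin et al. (2016) showed that EM can converge to poor local maxima. Neither result makes local maxima hard to find, and to our knowledge no such statement was known for Gaussian mixtures. The positive results for two components (Balakrishnan et al., 2017; Daskalakis et al., 2017; Wu and Zhou, 2019) assume data drawn from the model.

For general polynomials, the hardness of local optimality goes back to Murty and Kabadi (1987); see also Anandkumar and Ge (2016). From Ahmadi and Zhang (2022) we borrow the idea of a Motzkin–Straus form with a half-integer threshold, for which the location of any local minimizer reveals the answer. Those constructions rely on low-order terms that are exactly zero. In our setting the model itself cancels these terms, for every data set.

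**Notations.** $Y$ is uniformly distributed on the data, so $\mathbb E[g(Y)]=n^{-1}\sum_ig(y_i)$. The data are *isotropic* if $\mathbb EY=0$ and $\mathbb E[YY^\top]=\mathrm I$. $Z$ is a standard real Gaussian variable, $e_j$ is the $j$th basis vector, and $x_\pm=\max(\pm x,0)$.

## 2 EM Algorithm for a Mixture of Two Gaussians

We consider the model on $\mathbb R^d$ with parameter $\theta=(\alpha,\mu_1,\mu_2,\Sigma)$, where $\alpha\in(0,1)$ and $\Sigma\succ0$:

$$p(\cdot\,;\theta)=\alpha\,\mathcal N(\mu_1,\Sigma)+(1-\alpha)\,\mathcal N(\mu_2,\Sigma),\qquad \mathsf R(\theta)=-\lambda\log\{4\alpha(1-\alpha)\}.\tag{2}$$

The constant $\lambda\in[0,\infty]$ is fixed, and we set $\kappa=1/(1+2\lambda)$. The value $\lambda=\infty$ means that $\alpha=1/2$. The value $\lambda=0$ gives the two-component case of the model that Fort et al. (2020) fit to MNIST. A *local maximum* of the likelihood always means a local minimizer of $F$.

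Assume that the data are centered, with covariance $\mathsf V\succ0$. Let $m_\theta(y)\in(-1,1)$ be the posterior probability of the first component minus that of the second. The E-step computes $\bar s(\theta)=(\mathbb E[m_\theta(Y)],\mathbb E[Ym_\theta(Y)])$. By Bessel's inequality, this vector lies in

$$\mathcal S=\{s=(s_0,\nu)\in\mathbb R\times\mathbb R^d:\ s_0^2+\nu^\top\mathsf V^{-1}\nu<1\}.$$

For $s\in\mathcal S$, the M-step $\mathsf T(s)$ is

$$\alpha=\frac{1+\kappa s_0}2,\qquad\mu_1=\frac{\nu}{1+s_0},\qquad\mu_2=\frac{-\nu}{1-s_0},\qquad\Sigma=\mathsf V-\frac{\nu\nu^\top}{1-s_0^2}.\tag{3}$$

The likelihood equations read $\theta=\mathsf T\circ\bar s(\theta)$. Hence the stationary points of $F$ are the points $\mathsf T(s)$ with $h(s)=0$. We write $\mathrm W=F\circ\mathsf T$. Exchanging the two labels changes $s$ into $-s$.

The model is affine equivariant, so the data may be whitened in the analysis. For isotropic data, substituting (3) in Bayes' formula gives

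$$m_{\mathsf T(s)}(y)=\tanh\Big(a+\frac{\langle\nu,y\rangle}{\omega}\Big),\qquad\omega=1-\|s\|^2,\qquad a=\operatorname{artanh}(\kappa s_0)+\frac{s_0\|\nu\|^2}{(1-s_0^2)\,\omega}.\tag{4}$$

In particular $h(0)=0$. The *trivial* stationary point $\theta_0=\mathsf T(0)$ has $\mu_1=\mu_2$ and is the best fit by a single Gaussian.

## 3 The Hardness Results

**Local Maxima.** Our main result makes the set of all local maxima depend on the answer to an NP-complete problem.

> **Theorem 1.** Fix $\lambda\in(0,\infty]$. There are constants $A,d_0$ and a randomized polynomial-time algorithm with the following property. Given a graph $G$ with $d\ge d_0$ vertices and an integer $2\le k\le d$, it outputs points $\bar y_1,\dots,\bar y_n\in\mathbb Q^d$ of norm at most $2d^2$, with $\mathcal O(\log d)$ bits per coordinate. With probability at least $0.9$, **every** data set with $\max_i\|y_i-\bar y_i\|\le d^{-A}$ satisfies:
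>
> 1. its covariance lies between $\mathrm I/2$ and $2\mathrm I$, and $F$ attains its minimum;
> 2. if $G$ has no independent set of size $k$, then $\theta_0$ is the only stationary point of $F$;
> 3. otherwise, every local minimizer of $F$ has $\|\mu_1-\mu_2\|>4d^{-10}$.

**Corollary 2.** Fix $\lambda\in(0,\infty]$. Consider the task of returning, with probability at least $2/3$, the two means of some local maximum to accuracy $d^{-10}$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no algorithm does this in polynomial time. The same holds if each data point, of norm at most $2d^2$, is first perturbed by independent $\mathcal N(0,\sigma^2\mathrm I)$ noise and the algorithm may use time polynomial in $n,d,1/\sigma$.

*Proof.* The returned means are at distance at most $2d^{-10}$ in case 2, and at a larger distance in case 3. This decides Independent Set with probability at least $0.6$. For the second claim take $\sigma=d^{-A-1}$. All $n$ perturbations then have norm at most $d^{-A}$ with probability $1-o(1)$. ∎

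The corollary applies to every variant of EM and every efficient initialization. Theorem 1 also shows that it is NP-hard to decide whether EM has a nontrivial fixed point, or whether $\min F<F(\theta_0)$.

**Proof Sketch.** For isotropic data, define the fourth cumulant form

$$K(u)=\mathbb E\langle u,Y\rangle^4-3\|u\|^4.$$

When the two means separate slightly along a unit vector $u$, the update of $\Sigma$ cancels the second-order change of $F$. The leading term is then proportional to $K(u)$. This degeneracy and the role of kurtosis are classical (Peña and Prieto, 2001; Chen and Chen, 2003; Dwivedi et al., 2020). We encode $G$ in the sign of $\min_{\|u\|=1}K(u)$, using data whose projections are all nearly Gaussian.

The main difficulty is to exclude every other stationary point. Gaussian integration by parts excludes those whose decision boundary lies near the origin. This is not enough, because a sample of polynomial size in high dimension has isolated points on which one component can settle. We therefore add a *halo* of points on the coordinate axes. It barely changes the moments, but it pulls every remote component inward.

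**Linear Convergence Rate.** The class $\mathsf{CLS}=\mathsf{PPAD}\cap\mathsf{PLS}$ captures gradient descent on bounded domains (Fearnley et al., 2021). Its complete problems are intractable under several cryptographic assumptions (see Fearnley et al., 2024, Section 1.1).

> **Theorem 3.** The following problems are CLS-hard, with rational inputs and $\epsilon$ written in binary.
>
> (a) In model (2), for any fixed $\lambda\in[0,\infty]$: given centered data and $s_{\rm init}\in\mathcal S$, find $s\in\mathcal S$ with $\|h(s)\|^2\le\epsilon$ and $\mathrm W(s)\le\mathrm W(s_{\rm init})+1$.
>
> (b) In the model $\frac12\mathcal N(\theta,\mathrm I)+\frac12\mathcal N(-\theta,\mathrm I)$ with $\mathsf R(\theta)=-\langle w,\theta\rangle$: given data with $\mathbb E[YY^\top]\preceq2\mathrm I$ and $\|w\|\le1$, find any $s$ with $\|h(s)\|^2\le\epsilon$.

In (a), a condition on $\mathrm W$ is necessary because $h(0)=0$. Batch EM meets it by monotonicity.

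In (b), the penalty is equivalent to a Gaussian prior after rescaling. We have $\mathsf T(s)=s+w$ and $h(s)=\mathbb E[Y\tanh\langle Y,s+w\rangle]-s$. Assumptions H1–H5 of Fort et al. (2020) hold with, in their notation, $v_{\min}=v_{\max}=L_{\nabla\mathrm W}=1$ and $L_i\le2n$. Moreover $\mathrm W(0)-\min\mathrm W\le3$. So SPIDER-EM solves (b) in time polynomial in the input size and $1/\epsilon$. Unless $\mathsf{CLS}=\mathsf{FP}$, no algorithm is polynomial in the input size and $\log(1/\epsilon)$.

## 4 Conclusions

For Gaussian mixtures, approximate stationarity at a cost polynomial in $1/\epsilon$ cannot in general be upgraded to local optimality or to a linear rate with polynomial constants.

The results have three limits. Theorem 1 needs equal weights or a fixed $\lambda>0$, which corresponds to $n\lambda$ prior counts per component; for $\lambda=0$ we prove only Theorem 3. Theorem 3 does not identify the best exponent of $1/\epsilon$. Finally, the hard data sets are not drawn from the fitted model.

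---

# Supplementary Material

## 5 Complexity of Likelihood Problems for Two Gaussian Components

| Task | Model | Complexity |
|---|---|---|
| $\epsilon$-stationary point, $1/\epsilon$ polynomial | Theorem 3(b) | polynomial (Fort et al., 2020) |
| $\epsilon$-stationary point, $\epsilon$ in binary | Theorem 3(a), (b) | **CLS-hard** |
| any local maximum, even with smoothed data | (2) with $\lambda>0$ | **NP-hard** |
| global maximum | spherical mixture | NP-hard (Tosh and Dasgupta, 2018) |

## 6 General Results on the Stationary Points

We consider two conditions on isotropic data. Both must hold for every unit vector $u$, with $X=\langle u,Y\rangle$.

**A1($\xi$).** $|\mathbb Eg(X)-\mathbb Eg(Z)|\le\xi$ for every $C^1$ function $g$ with $|g(x)|+|g'(x)|\le(1+|x|)^{10}$.

**A2($c_0$).** $\mathbb E(X-2c)_+\le\frac c4\,\mathbb P(1.05c\le X\le1.5c)$ for every $c\ge c_0$.

**Proposition 4.** Let $\lambda\in(0,\infty]$ and $c_0>0$. There is $C=C(\lambda,c_0)$ such that the following holds for isotropic data satisfying A2($c_0$) and A1($\xi$) with $\xi\le1/C$. All minima are over the unit sphere.

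(a) $F$ attains its infimum.

(b) If $\min K<0$, then $\theta_0$ is not a local minimizer.

(c) Every stationary point other than $\theta_0$ has $\|\mu_1-\mu_2\|^2\ge C^{-1}(1\wedge\min\|\nabla K\|)$.

(d) If $\min K>C\xi^2$, then $\theta_0$ is the only stationary point.

*Proof.* Constants depend only on $\lambda$ and $c_0$. Note that $\kappa<1$. By A1, $\mathbb E(1+|X|)^{10}\le C$. By A1 and Kantorovich duality, $X$ and $Z$ can be coupled so that

$$\mathbb E|X-Z|\le\xi.\tag{5}$$

*(a)* An EM step does not increase $F$. After one step, $|2\alpha-1|\le\kappa$, the means lie in the convex hull of the data, and $\Sigma\preceq\mathrm I$. Also $u^\top\Sigma u\ge\mathbb E\min_j(X-\langle u,\mu_j\rangle)^2$ for each unit $u$. By (5), this is bounded below by a positive constant when $\xi$ is small. The infimum may therefore be taken over a compact set of parameters.

*(b)* For a unit vector $u$ and small $\tau$, (3) gives

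$$\mathrm W(0,\tau u)-\mathrm W(0)=\frac12\log(1-\tau^2)+\frac{\tau^2}{1-\tau^2}-\mathbb E\log\cosh\frac{\tau X}{1-\tau^2}=\frac{K(u)}{12}\tau^4+\mathcal O(\tau^6).$$

This is negative if $K(u)<0$.

*The fixed-point equations.* Let $s\ne0$ be a root of $h$. If $\nu=0$, then (4) gives $s_0=\kappa s_0$, so $s=0$. Hence $\nu=vu$ with $v>0$ and $\|u\|=1$. Set

$$b=\frac v\omega,\qquad\tau=\frac v{1-s_0^2}=\frac{\|\mu_1-\mu_2\|}2,\qquad c=-s_0\tau,\qquad m(x)=\tanh(a+bx).$$

Then $a=\operatorname{artanh}(\kappa s_0)-bc$ and $b=\tau/\{1-\tau^2(1-s_0^2)\}$. In particular

$$|c|<\tau\le b,\qquad\tau\ge(1\wedge b)/2.\tag{6}$$

The equation $h(s)=0$ and the definition of $b$ read

$$\mathbb Em(X)=s_0,\qquad\mathbb E[Ym(X)]=vu,\qquad v=b(1-s_0^2-v^2).\tag{7}$$

*Expansion for small $b$.* Suppose that $b\le b_0$, a small constant. Since $|bc|\le b^2|s_0|$, we have $|a|\le C|s_0|$ and $\tanh a=\kappa s_0+\mathcal O(b^2|s_0|)$. Expand the first equation of (7) in $b$, using $\mathbb EX=0$ and $|\tanh''a|\le2|a|$:

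$$(1-\kappa)|s_0|\le C(b^2|s_0|+b^3).$$

Thus $|s_0|+|a|\le Cb^3$. The fifth derivative of $\tanh$ is bounded, so Taylor's formula gives

$$m(x)=a+bx-\tfrac13b^3x^3+b^5g(x),\qquad|g|+|g'|+|g''|\le C(1+|x|)^5.\tag{8}$$

*(c)* If $b>b_0$, the claim follows from (6). Otherwise we use (8), the identity $\mathbb E[YX^3]=3u+\frac14\nabla K(u)$, and the bound $\|\mathbb E[Yg(X)]\|^2\le\mathbb Eg(X)^2\le C$. They give

$$\mathbb E[Ym(X)]=(b-b^3)u-\tfrac1{12}b^3\nabla K(u)+\mathcal O(b^5).$$

The third equation of (7) gives $v=b-b^3+\mathcal O(b^5)$. The second then gives $\|\nabla K(u)\|\le Cb^2$, and we conclude by (6).

*(d)* Set $c_1=\max\{c_0,(20\operatorname{artanh}\kappa)^{1/2}\}$. We reach a contradiction in each of three cases.

*Case 1: $b\le b_0$.* Since $m'=b(1-m^2)$, (7) implies

$$\mathbb E[Xm(X)-m'(X)]=bD,\qquad D=\mathbb Em(X)^2-s_0^2-v^2.\tag{9}$$

Here $D$ is the squared $L^2$ distance from $m(X)$ to the span of $1$ and $X$. For $X^3$, the corresponding squared distance is

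$$\mathbb EX^6-(\mathbb EX^3)^2-(\mathbb EX^4)^2=6+\mathcal O(\xi)\ge4.$$

By (8), $\sqrt D\ge\frac23b^3-Cb^5\ge\frac13b^3$ when $b_0$ is small.

Gaussian integration by parts gives $\mathbb E[Zg(Z)-g'(Z)]=0$. By (8) and A1, the left side of (9) is therefore $-\frac13b^3K(u)+\mathcal O(\xi b^5)$. Hence

$$K(u)\le C\xi b^2-\tfrac13b^4\le C'\xi^2,$$

which contradicts the hypothesis.

*Case 2: $b>b_0$ and $|c|\le c_1$.* Then $m(x)=\tanh(b(x-c'))$ with $|c'|\le c_1+b_0^{-1}\operatorname{artanh}\kappa$. For a real random variable $U$, put

$$\Psi(U)=1-(\mathbb Em(U))^2-(\mathbb E[Um(U)])^2-b^{-1}\mathbb E[Um(U)].$$

By (7), $\Psi(X)=0$. For the Gaussian variable, $b^{-1}\mathbb E[Zm(Z)]=1-\mathbb Em(Z)^2$. So $\Psi(Z)$ is the squared distance from $m(Z)$ to the span of $1$ and $Z$.

The admissible variables $m(Z)$, together with their limits $\operatorname{sign}(Z-c')$, form a compact subset of $L^2$. None of them is affine in $Z$. Hence $\Psi(Z)$ is bounded below by a positive constant.

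On the other hand, $m$ is increasing and bounded by $1$. By (5), for $r=\sqrt\xi$,

$$\mathbb E|m(X)-m(Z)|\le2\xi/r+\mathbb E[m(Z+r)-m(Z-r)]\le4\sqrt\xi.$$

With (5) and the Cauchy–Schwarz inequality, this yields $|\Psi(X)-\Psi(Z)|\le C\xi^{1/4}$. This is a contradiction for small $\xi$.

*Case 3: $|c|>c_1$.* Replacing $s$ by $-s$ if needed, assume that $c>0$. By (6), $b>c$. For $x\ge1.05c$ we get $a+bx\ge c^2/20-\operatorname{artanh}\kappa\ge0$, so $m(x)\ge0$.

Since $\tau+c=v/(1+s_0)$, (7) gives $\mathbb E[(X-\tau-c)(1+m(X))]=0$. As $\tau>c$,

$$0<\mathbb E[(X-2c)(1+m(X))]\le2\,\mathbb E(X-2c)_+-\tfrac c2\,\mathbb P(1.05c\le X\le1.5c).$$

This contradicts A2. ∎

## 7 Proof of Theorem 1

### 7.1 Preliminary lemmas

Let $\mathsf A$ be the adjacency matrix of $G$, and let $k'=k-\frac12$. For $u\in\mathbb R^d$, put $x_i=u_i^2$ and

$$f(u)=k'\big(\|x\|^2+8d\,x^\top\mathsf Ax\big)-\|u\|^4.$$

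**Lemma 5.** On the unit sphere, $\|\nabla f\|\ge1/(16d^4)$. If $G$ has an independent set of size $k$, then $\min f\le-1/(2d)$. Otherwise $\min f\ge1/(2d)$.

*Proof.* If $x$ is uniform on an independent set of size $k$, then $f=-1/(2k)$. By Motzkin and Straus (1965), the minimum of $x^\top(\mathrm I+\mathsf A)x$ over the probability simplex is the inverse of the independence number. So in the other case $f\ge k'/(k-1)-1\ge1/(2d)$.

On the sphere, $\partial_if=4u_i\{k'x_i+8dk'(\mathsf Ax)_i-1\}$. Let $\zeta=1/(8d^2)$ and suppose that $\|\nabla f(u)\|<4\zeta^2$. Then

$$|k'x_i+8dk'(\mathsf Ax)_i-1|\le\zeta\qquad\text{for all }i\in I:=\{i:|u_i|\ge\zeta\}.$$

Each vertex $j$ falls into one of three cases.

- If $j$ has a neighbor in $I$, then $k'x_j\le1/(4d)$.
- If $j\notin I$, then $k'x_j\le d\zeta^2\le1/(4d)$.
- If $j\in I$ has no neighbor in $I$, then $|k'x_j-1|\le\zeta+8d^3\zeta^2\le1/(4d)$.

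So the half-integer $k'=\sum_jk'x_j$ is within $1/4$ of an integer, a contradiction. ∎

We now construct the data. Let $\eta=d^{-14}$, and let $A\ge4$ be an integer chosen below. Let $\gamma$ be the standard Gaussian density on $\mathbb R^d$. With $\Delta$ the Laplacian, define

$$H=\tfrac1{24}\big(f-\tfrac12\Delta f+\tfrac18\Delta^2f\big).$$

Convolution with $\gamma$ acts on polynomials as $e^{\Delta/2}$, so $\int H(y)e^{\langle u,y\rangle}\gamma(y)\,\mathrm dy=e^{\|u\|^2/2}f(u)/24$. Comparing terms of degree at most four shows that the signed density $(1+\eta H)\gamma$ has mass $1$, mean $0$, covariance $\mathrm I$ and fourth cumulant form $\eta f$.

Since $|f(y)|\le Cd^2\|y\|^4$, we have $|\eta H|\le Cd^{-8}$ on the ball $\{\|y\|\le d\}$. Let $\rho$ be the restriction of $(1+\eta H)\gamma$ to this ball, normalized to a probability density. The *raw data* have two parts.

- The **core** consists of $d^{3A}$ independent draws from $\rho$.
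- The **halo** consists of the points $\pm(5/4)^je_i$, for $1\le i\le d$ and $0\le j\le J$, each repeated $d^{2A}20^{J-j}$ times. Here $J$ is the least integer with $(5/4)^J\ge d^2$.

**Lemma 6.** There are absolute constants $A,c_0,C$ such that, for large $d$, the following holds with probability at least $0.99$. Move each raw point arbitrarily by at most $2d^{-A}$. The covariance of the resulting data lies between $\mathrm I/2$ and $2\mathrm I$. After centering and whitening, the data satisfy A1($Cd^{-8}$), A2($c_0$) and

$$\sup_{\|u\|=1}\big\{|K(u)-\eta f(u)|+\|\nabla K(u)-\eta\nabla f(u)\|\big\}\le d^{-20}.\tag{10}$$

*Proof.* In this proof, $C$ does not depend on $A$. Half-spaces have VC dimension $d+1$. So with probability $0.99$, the empirical law of the core differs from $\rho$ by at most $Cd^{1/2-3A/2}$ on every half-space (Vershynin, 2018, Theorem 8.3.23, with Markov's inequality). We work on this event.

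*Moments and A1.* Truncation to the ball changes the integrals considered here by $\mathcal O(e^{-d})$. Thus the projections of $\rho$ satisfy the inequality in A1 with $\xi=Cd^{-8}$.

For $g$ as in A1 and a unit vector $u$, each of the following operations changes $\mathbb Eg(\langle u,Y\rangle)$ by at most $d^{C-A}$.

- Replacing $\rho$ by the core. This follows by integrating by parts on $[-d,d]$ and using the bound on half-spaces.
- Adding the halo. It is a fraction at most $d^{C-A}$ of the data, because $20^J\le d^C$, and its points have norm less than $2d^2$.
- Moving the points by at most $2d^{-A}$.

Applying this to multiples of $x$ and $x^2$ shows that the mean and covariance are within $d^{C-A}$ of $0$ and $\mathrm I$. So centering and whitening move each point by at most $d^{C-A}$, which causes one more error of the same form.

This proves A1($Cd^{-8}$) for large $A$. It also gives $|K-\eta f|\le d^{C-A}$ on the sphere. By polarization, the gradient of a quartic form is bounded on the sphere by a constant times its supremum. Hence (10) holds for large $A$.

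*Condition A2.* Let

$$\chi_c(x)=(x-1.9c)_+-\tfrac c4\mathbb 1\{1.1c\le x\le1.4c\}.$$

The total displacement of each point is at most $1$. For $c_0\ge20$, it therefore suffices to show that $\sum_i\chi_c(\langle u,y_i\rangle)\le0$ on the raw data, for all unit $u$ and $c\ge c_0$.

Consider one of the $2d$ rays of the halo. If none of its projections reaches $1.1c$, it contributes zero. Otherwise let $j_0$ be the first index that does. Then $j_0\ge1$, so this projection lies in $[1.1c,1.375c]$. The ray contributes at most

$$d^{2A}20^{J-j_0}\,c\,\Big(-\frac14+1.375\sum_{l\ge1}16^{-l}\Big)\le-d^{2A}.$$

If $c>d$, the core contributes zero and we are done.

Now let $c_0\le c\le d$. Some $|u_i|\ge d^{-1/2}$, so at least one ray reaches $1.1c$, and the halo contributes at most $-d^{2A}$. Since $\gamma/2\le\rho\le2\gamma$ on the ball,

$$\int\chi_c(\langle u,y\rangle)\rho(y)\,\mathrm dy\le2\,\mathbb E(Z-1.9c)_+-\tfrac c8\,\mathbb P(1.1c\le Z\le1.4c)+de^{-d}\le de^{-d}$$

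for a large absolute constant $c_0$. By the bound on half-spaces, the core contributes at most $d^{3A}(de^{-d}+Cd^{3/2-3A/2})\le d^{2A}$. The total is nonpositive. ∎

### 7.2 Conclusion of the proof

We draw the core by rejection from $\gamma$, in finite precision, and round all points to $\mathcal O(\log d)$ bits per coordinate. This takes polynomial time. Except with probability $0.01$, the output points $\bar y_i$ lie within $d^{-A}$ of an exact raw sample.

Lemma 6 then applies to every data set in the statement, and Proposition 4 applies with $\xi=Cd^{-8}$. Claim 1 follows from Lemma 6 and Proposition 4(a).

Suppose that $G$ has no independent set of size $k$. Lemma 5 and (10) give $\min K\ge d^{-15}/4$, while $\xi^2=\mathcal O(d^{-16})$. Proposition 4(d) gives claim 2 for large $d$.

Otherwise $\min K<0$. By Proposition 4(b), every local minimizer is a stationary point other than $\theta_0$. Lemma 5 and (10) give $\min\|\nabla K\|\ge d^{-18}/32$. By Proposition 4(c), $\|\mu_1-\mu_2\|\ge d^{-9}/C$, and undoing the whitening changes this by a constant factor. Claim 3 follows for large $d$. ∎

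## 8 Proof of Theorem 3

We use the following result of Fearnley et al. (2024, Main Result and Section 1.1), after rescaling the box. Given a rational quadratic polynomial $Q$ and $\epsilon_0\in(0,1)$ in binary, it is CLS-hard to find $x\in[-1,1]^{q_0}$ such that, for all $i$,

$$x_i>-1\ \Rightarrow\ \partial_iQ(x)\le\epsilon_0,\qquad x_i<1\ \Rightarrow\ \partial_iQ(x)\ge-\epsilon_0.\tag{11}$$

Below, $C_*$ denotes a bound of the form $2^{\mathrm{poly}}$ in the length of the current instance. It never depends on parameters chosen later.

### 8.1 Preliminary lemmas

The first lemma removes the constraints. It implements arithmetic gates by squared penalties, a device also used by Fearnley et al. (2024).

**Lemma 7.** It is CLS-hard to find $u$ with $\|\nabla f(u)\|\le\epsilon_1$, given $\epsilon_1$ in binary and

$$f(u)=\frac14\sum_{i=1}^{N_1}\langle a_i,u\rangle^4+\frac12u^\top Bu-\langle b,u\rangle.\tag{12}$$

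Here $B=B^\top$ and $b$ are rational, the $a_i$ span the space, and each $a_i$ is a rational vector times the fourth root of a positive rational.

*Proof. Step 1: replacing the box by repeated squaring.* Choose $C_0\ge1$ such that $\nabla Q$ is $C_0$-Lipschitz for $\|\cdot\|_\infty$ and $\|\nabla Q(x)\|_\infty\le C_0\max(1,\|x\|_\infty)$. Set $\delta=\epsilon_0/(4C_0)$ and $\Lambda=C_0/\delta$. Take $m=\mathcal O(\log(1/\delta))$ with $2^m\ge8C_0$ and $2^m(1-\delta)^{2^m}\le\epsilon_0/4$. With $u_{i,0}=x_i$, define

$$P(u)=Q(x)+\sum_i\Big\{\frac\Lambda2\sum_{j=1}^m(u_{i,j-1}^2-u_{i,j})^2+\frac14u_{i,m}^4\Big\}.$$

Suppose that $\|\nabla P(u)\|\le\epsilon'$, where $\epsilon'=2^{-\mathrm{poly}}$ is small enough. The quartic part of $P$ is positive definite, so considering $\langle\nabla P(u),u\rangle$ gives $\|u\|\le C_*$.

Fix $i$, drop it from the notation, and put $\ell_j=\Lambda(u_{j-1}^2-u_j)$. Up to errors at most $\epsilon'$,

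$$\partial_iQ(x)=-2u_0\ell_1,\qquad\ell_j=2u_j\ell_{j+1}\ \ (1\le j<m),\qquad\ell_m=u_m^3.\tag{13}$$

If $\ell_j<0$, then $u_j>0$. If $u_j<0$, then $|u_j|\le\ell_j$. So (13) bounds both $(\ell_j)_-$ and $(u_j)_-$ by $2C_*(\ell_{j+1})_-+\epsilon'$, and by $\epsilon'$ when $j=m$. Downward induction gives

$$\ell_j\ge-C_*\epsilon',\qquad|u_j|\le u_{j-1}^2+C_*\epsilon'\qquad(1\le j\le m).$$

We deduce three facts.

- For every $i$, $\operatorname{sign}(x_i)\,\partial_iQ(x)\le C_*\epsilon'\le\epsilon_0/2$.
- If $|x_i|\le1-\delta$, then $|u_j|\le(1-\delta)^{2^j}+C_*\epsilon'\le1$ for all $j$. So (13) gives $|\partial_iQ(x)|\le2^m(1-\delta)^{2^m}+C_*\epsilon'\le\epsilon_0/2$.
- We have $\|x\|_\infty\le1+\delta$. Otherwise, for a coordinate of largest modulus, (13) gives $\ell_1\le C_0$. Inductively, $u_j\ge(1+\delta)^2-C_0/\Lambda\ge1+\delta$ and $\ell_{j+1}\le((\ell_j)_++\epsilon')/2\le C_0$. Then $\ell_m\le2^{1-m}C_0+\epsilon'$, which contradicts $\ell_m\ge1-\epsilon'$.

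Replace each $x_i$ with $|x_i|>1-\delta$ by its sign. This changes each $\partial_iQ$ by at most $\epsilon_0/4$, and the resulting point satisfies (11).

*Step 2: removing the cubic terms.* We have $-6x^2y=(x-y)^3+(-x-y)^3+2y^3$. So the cubic part of $P$ is $\frac\Lambda6\sum_lr_l^3$ for rational linear forms $r_l=r_l(u)$. Add a variable $t$ and set

$$f(u,t)=P(u)+\frac\Lambda6\sum_l\Big\{\frac{(r_l+t)^4-4T^3r_l-6T^2r_l^2}{4T}-r_l^3\Big\}+\frac{\Lambda'}2(t-T)^2.$$

Up to an additive constant, this has the form (12). Moreover

$$f(u,T)=P(u)+\frac\Lambda{24T}\sum_lr_l^4+\text{const}.$$

Suppose that $\|\nabla f(u,t)\|\le\epsilon_1:=\epsilon'/3$. The inner product of $\nabla f$ with $(u,t-T)$ bounds $\|(u,t)\|$ by a polynomial in $C_*$ and $T$, independently of $\Lambda'$. The equation for $t$ then bounds $\Lambda'|t-T|$ in the same way. For large $\Lambda'$, we get $\|\nabla_uf(u,T)\|\le2\epsilon_1$.

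The inner product of $\nabla_uf(u,T)$ with $u$ now gives $\|u\|\le C_*$, independently of $T$. Hence $\|\nabla P(u)\|\le2\epsilon_1+C_*/T\le\epsilon'$. We choose $T$ first and $\Lambda'$ second, both with polynomially many bits. ∎

Let $\varphi(x)=2/(1+\sqrt{1+4x})$, the positive solution of $\varphi=1-x\varphi^2$. For $x\ge0$ it satisfies $\varphi(x)\ge1-x$ and $\varphi(x)=1-x+\mathcal O(x^2)$.

**Lemma 8.** Given an instance of Lemma 7 on $\mathbb R^q$, one can compute a polynomially bounded integer $N$ and a number $\epsilon_2\in[1/C_*,0.1]$ with the following property. For every rational $\varrho\in[0,1/(100N)]$ there are $z_1,\dots,z_N,w\in\mathbb R^q$, computable to any precision in polynomial time, such that:

- $S:=\frac1{10N}\sum_iz_iz_i^\top\preceq\frac32\mathrm I$ and $\|w\|\le0.1$;
- any $\beta$ with $\|\beta\|\le1$ and $\|\mathcal E(\beta)\|\le\epsilon_2$ yields a solution of the instance, where

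$$\mathcal E(\beta)=\varphi(\varrho\|\beta\|^2)\,\beta-\frac1{10N}\sum_{i=1}^Nz_i\tanh\langle z_i,\beta\rangle-w.$$

*Proof.* Take a four-wise independent family of $M=\mathrm{poly}(q)$ sign vectors $\varsigma\in\{\pm1\}^q$, which can be constructed in polynomial time (Alon et al., 1986). Let $N=N_1+M+q$.

The first group of points consists of the vectors $(10N\varrho/M)^{1/4}\varsigma$ and $(20N\varrho)^{1/4}e_j$. The average of $\langle\varsigma,\beta\rangle^4$ is $3\|\beta\|^4-2\sum_j\beta_j^4$. So, summing over this group,

$$\frac1{10N}\sum zz^\top=\vartheta\,\mathrm I\ \text{ with }\vartheta\le\tfrac12,\qquad\frac1{30N}\sum z\langle z,\beta\rangle^3=\varrho\|\beta\|^2\beta.\tag{14}$$

For a small $t>0$, the second group consists of the vectors $Ua_i$, where

$$U=\sqrt{10N(1-\vartheta)}\,\Big(\sum_ia_ia_i^\top+\frac{t^2}3B\Big)^{-1/2},\qquad w=\frac{t^3}{30N}Ub,\qquad\epsilon_2=t^5.$$

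For $t\le1/C_*$ we have $\|U\|,\|U^{-1}\|\le C_*$, $\|S-\mathrm I\|\le C_*t^2\le\frac12$ and $\|w\|\le C_*t^3\le0.1$.

Let $\beta$ be as in the statement. Since $S\succeq\mathrm I/2$, some $|\langle z_i,\beta\rangle|\ge\|\beta\|$. The function $x(x-\tanh x)$ increases with $|x|$ and is at least $x^4/5$ on $[-1,1]$. Therefore

$$t^5\|\beta\|\ge\langle\mathcal E(\beta),\beta\rangle\ge\Big(\frac1{50N}-\varrho\Big)\|\beta\|^4-C_*t^2\|\beta\|^2-C_*t^3\|\beta\|.$$

It follows that $\|\beta\|\le C_*t$.

Put $u=U\beta/t$ and expand $\mathcal E$ to third order in $\beta$. By (14), the first group cancels the cubic term coming from $\varphi$. What remains is

$$\Big\|\mathcal E(\beta)-\frac{t^3}{30N}U\Big(\sum_ia_i\langle a_i,u\rangle^3+Bu-b\Big)\Big\|\le C_*t^5.$$

Thus $\|\nabla f(u)\|\le C_*t^2\le\epsilon_1/2$ for a suitable $t=2^{-\mathrm{poly}}$ that does not depend on $\varrho$. A close rational approximation of $u$ is a solution. ∎

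By the Cauchy–Schwarz inequality, these points also satisfy

$$\Big\|\frac1{10N}\sum_it_iz_i\Big\|\le0.4\max_i|t_i|\qquad\text{for all real }t_i.\tag{15}$$

### 8.2 Proof of part (b)

Take $\varrho=0$. Let the data be $z_1,\dots,z_N$ and $9N$ copies of $0$. Then $h(s)=-\mathcal E(s+w)$. By (15), $\|h(s)\|\le\epsilon_2$ implies $\|s+w\|\le1$, so Lemma 8 applies. Taking $\epsilon=\epsilon_2^2/4$ leaves room to round the data and $w$ to polynomially many bits. ∎

### 8.3 Proof of part (a)

We place the points of Lemma 8 between two well-separated clusters. Here $C$ and $\mathcal O(\cdot)$ involve absolute constants only.

**The data.** Let $d=q+1$, $n=2N+8dr$ and $\varrho=20N/n$. Put $\zeta=\varrho\epsilon_2/C_1$ and $\epsilon=\zeta^2$, where $C_1$ is a large constant. Choose the integer $r$, polynomially bounded, so that

$$1/\varrho\ge C_1\{dN+\log(1/\zeta)\}.$$

Define

$$\nu_\star=(\sqrt{1-\varrho},\ \varrho w),\qquad\mu=\frac{\nu_\star}{1-\varrho/10},\qquad\Gamma=\frac{\operatorname{diag}(1,\ \mathrm I-\varrho S)}{1-\varrho/10}-\mu\mu^\top.$$

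We have $\Gamma\succ0$, because $1-\varrho+\varrho^2w^\top(\mathrm I-\varrho S)^{-1}w<1-\varrho/10$. The data have three parts.

- The *middle points* are the $2N$ points $\pm(0,z_i)$.
- The *positive cluster* contains $2dr$ copies of $\mu$ and $r$ copies of each point $\mu\pm\sqrt{2d}\,\Gamma^{1/2}e_j$.
- The *negative cluster* is the opposite of the positive one.

Each cluster has covariance $\Gamma$, so the data are symmetric and isotropic. Let $s_{\rm init}=(0,(1-\varrho/2)e_1)$.

**A solution separates the clusters.** For $s\in\mathcal S$, write $\nu=\|\nu\|u$ with $\|u\|=1$. With the parameters (3), set

$$\sigma^2=u^\top\Sigma u,\qquad t_j=\langle u,\mu_j\rangle,\qquad D=\mathbb E\min_j(\langle u,Y\rangle-t_j)^2.$$

The fitted density is standard Gaussian on $u^\perp$. Hence, with $c_d=\frac d2\log(2\pi)+\frac{d-1}2$,

$$\mathrm W(s)\ge c_d+\tfrac12\log\sigma^2+\frac D{2\sigma^2}.$$

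When $s_0=0$, the reverse inequality holds after adding $\log2$ to the right side.

At $s_{\rm init}$, we have $\sigma^2\in[\varrho/2,\varrho]$. We also have $D\le3\varrho$, because $\mathbb E|\langle e_1,Y\rangle|\ge\sqrt{1-\varrho}$. So any solution $s$ satisfies $\log(\sigma^2/\varrho)+D/\sigma^2\le C$. This implies $\sigma^2\le C\varrho$ and $D\le C\varrho$.

Each location in the clusters has mass at least $1/(10d)$. Its projection on $u$ is therefore within $C\sqrt{d\varrho}\le0.01$ of $t_1$ or $t_2$. These projections form a symmetric set, whose largest element $t_\star$ satisfies $t_\star^2\ge1-2\varrho$. Hence $t_1$ and $t_2$ are within $0.01$ of $t_\star$ and $-t_\star$. By (3), $|s_0|\le1/2$.

For each $j$, the projections of $\mu$ and $\mu\pm\sqrt{2d}\,\Gamma^{1/2}e_j$ form an arithmetic progression. All three must thus be near the same one of $t_1,t_2$. After replacing $s$ by $-s$ if needed, the positive cluster projects near $t_1$ and the negative cluster near $t_2$. The posterior log-odds on the clusters are then at least $1/(C\varrho)$ in modulus. So $m_{\mathsf T(s)}$ is within $\zeta$ of $+1$ on the positive cluster and of $-1$ on the negative one.

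**A solution gives an approximate root of $\mathcal E$.** Write $\nu=(\nu_1,\varrho v)$, $\beta=\varrho v/\omega$ and $x_i=\langle z_i,\beta\rangle$. By (4), the bound $\|h(s)\|\le\zeta$ gives

$$\begin{aligned}
s_0&=\frac1n\sum_i\{\tanh(a+x_i)+\tanh(a-x_i)\}+\mathcal O(\zeta),\qquad\nu_1=\sqrt{1-\varrho}+\mathcal O(\zeta),\\
v&=w+\frac1{20N}\sum_iz_i\{\tanh(a+x_i)-\tanh(a-x_i)\}+\mathcal O(\zeta/\varrho).
\end{aligned}\tag{16}$$

Using only $|\tanh|\le1$ and (15), we get $|s_0|\le\varrho/5$ and $\|v\|\le0.6$. Hence

$$\omega=\varrho-\varrho^2\|v\|^2-s_0^2+\mathcal O(\zeta)\ge0.9\varrho.$$

By (4), $|a|\le2|s_0|/\varrho$. The first equation of (16) then gives

$$|s_0|\le\frac\varrho{10}|a|+\mathcal O(\zeta)\le\frac{|s_0|}5+\mathcal O(\zeta).$$

So $s_0=\mathcal O(\zeta)$ and $a=\mathcal O(\zeta/\varrho)$.

Let $\tilde\beta=v/(1-\varrho\|v\|^2)$. Then $\|\tilde\beta\|\le1$, $v=\varphi(\varrho\|\tilde\beta\|^2)\tilde\beta$ and $\beta=\tilde\beta+\mathcal O(\zeta/\varrho)$. The last equation of (16) becomes $\|\mathcal E(\tilde\beta)\|\le C\zeta/\varrho\le\epsilon_2$. Lemma 8 now yields a solution of the original instance.

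**Rounding and existence.** Round the data to rationals, preserving their symmetry. Polynomially many bits ensure that, after whitening, each point and $s_{\rm init}$ have moved by at most $\zeta^2$. This affects only the constants in the separation argument, and the bound $\omega\ge0.9\varrho$ still holds. The arguments of $\tanh$ then change by $\mathcal O(\zeta^2/\varrho)$, which the error terms in (16) absorb.

Finally, the instance has a solution. Since $\Gamma\succ0$, every projection of the data takes at least three values, and this persists under fine rounding. As in Proposition 4(a), $F$ attains its minimum once $\alpha$ is allowed in $[0,1]$. The minimizer has $\alpha\in(0,1)$, because $\mathsf T(s_{\rm init})$ fits better than any single Gaussian. It therefore corresponds to a root of $h$, and every sufficiently close rational point is a solution. ∎
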